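# MIDPOINTS AND VOLUME: AN ELEMENTARY PROOF OF THE $K\times M$ SURVIVAL BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Survival models with $K$ time intervals and $M$ temporal effect modes trade approximation against estimation along two axes. Anonymous (2027) bounds their excess censored risk, with probability $1-\delta$, by a multiple of $K^{-2r}+M^{-2s}+\{K+Md+\log(1/\delta)\}/n$. That proof uses covering numbers, symmetrisation, chaining, concentration of suprema, and peeling. We prove the same bound for the same estimator with none of these tools. Moving any predictor halfway towards the empirical minimiser cannot increase its empirical loss, and in dimension $p$ this map multiplies volume by $2^{-p}$. Integrating over the model then bounds an exponential moment of the estimation error by $8^p$, using only moment estimates for one fixed predictor at a time. The proof is self-contained, has explicit constants, and holds at every sample size. It also removes the original interiority and information lower-bound assumptions.

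## 1 INTRODUCTION

Interval-based survival models learn a conditional hazard from right-censored data by holding it constant on each of $K$ intervals. Anonymous (2027) restricts the effects of a $d$-dimensional representation to $M$ cosine modes and studies the resulting maximum-likelihood estimator. The main result of that work, its Theorem 3, is the *rectangular prediction-error bound*. For baseline smoothness $r$ and effect smoothness $s$, the excess risk is, with probability at least $1-\delta$, at most a constant times

$$\underbrace{K^{-2r}+M^{-2s}}_{\text{approximation}}+\underbrace{\frac{K+Md+\log(1/\delta)}{n}}_{\text{estimation}}.$$

The oracle scales and the adaptive rate in that work both rest on this bound.

The difficulty lies in the estimation term. It must be linear in $K+Md$, with no logarithmic factor and no bound on the norm of the representation. The original proof therefore controls the empirical process uniformly over the model. Can the bound be obtained from estimates at a single predictor?

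We show that it can. Let $\widehat\eta$ be the empirical minimiser and $\eta$ any candidate. By convexity, the midpoint $(\eta+\widehat\eta)/2$ fits the sample at least as well as $\eta$. If $\widehat\eta$ had high risk, the midpoint map would send the low-risk candidates to high-risk predictors that fit at least as well, losing only a factor $2^p$ in volume. The expected volume of such predictors is small, and Fubini's theorem computes it one predictor at a time.

We make three contributions:

- We prove a midpoint inequality for minimisers of random convex functions, using the arithmetic–geometric mean inequality and two changes of variables.
- We deduce the rectangular bound from a subset of the original assumptions, with explicit constants and a direct proof of the approximation rate.
- We recover the exact risk decomposition, the adaptive rate, and the extension to unequal intervals from the same calculations.

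## 2 Background and Related Work

### 2.1 Censored likelihood and excess risk

Let $T$ and $C$ be event and censoring times, and let $Z\in\mathbb R^d$ be the representation. The data $O_1,\dots,O_n$ are independent copies of $O=(Y,\Delta,Z)$, where $Y=\min(T,C,1)$ and $\Delta=\mathbf 1\{T\le C,\,T\le1\}$. A *predictor* is a measurable log-hazard $\eta(t,z)$ on $[0,1]\times\operatorname{supp}(Z)$, and $\|\eta\|_\infty$ is its supremum norm on that set. With $\eta_0$ the true log-hazard, define the loss, risk, and excess risk by

$$\ell_\eta(O)=\int_0^Y e^{\eta(t,Z)}\,dt-\Delta\,\eta(Y,Z),\qquad \mathcal R(\eta)=\mathbb E\,\ell_\eta(O),\qquad \mathcal E(\eta)=\mathcal R(\eta)-\mathcal R(\eta_0).$$

The loss is convex in $\eta$. On $\{\|\eta\|_\infty\le H\}$ it is $(e^H+1)$-Lipschitz in the supremum norm.

### 2.2 Empirical processes and volume arguments

Log-free $p/n$ bounds for empirical minimisers usually come from uniform deviation inequalities. Local Rademacher analysis avoids chaining for linear classes (Bartlett et al., 2005; Koltchinskii, 2011), and van de Geer (2007) replaces peeling by moving the estimator towards its target. These are the shortest routes we know to bounds of this strength, and they still require symmetrisation, contraction, and concentration of suprema. Puchkin & Zhivotovskiy (2023) treat a broad class of exp-concave losses by symmetrisation, chaining, peeling, and Talagrand's inequality. Their sample-wise curvature condition fails here, because an event near time zero has loss increments of order one and almost no curvature.

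More direct arguments give weaker conclusions or need more assumptions. A single net costs a factor $\log n$ (Mehta, 2017). The convexity method of Hjort & Pollard (1993) uses only pointwise control, but is asymptotic in fixed dimension. Score and Hessian expansions need norm-comparison or design-tail conditions (Huang, 2001; Ostrovskii & Bach, 2021).

The closest method to ours is PAC-Bayesian localisation (Zhang, 2006; Catoni, 2007), especially that of Audibert & Catoni (2010). They integrate pointwise exponential moments against weights that decay exponentially in the risk, and obtain log-free bounds for randomised estimators and their averages. We borrow these weights and the comparison of their integrals at two temperatures. Shrinking a convex set towards an optimum and comparing volumes is the device of Blum & Kalai (1999). He & Zhang (2026, Appendix A) similarly use half-size balls to bound the supremum of a convex random function at cost $2^p$.

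Our addition is to take the midpoint between the empirical minimiser and the *integration variable*. This transfers the localisation argument to the minimiser itself, with no posterior distribution or relative entropy. We have not found this step in earlier work.

## 3 The Bounded $(K,M)$ Model Family

We use the model and estimator of Anonymous (2027). Divide $[0,1]$ into equal intervals $I_1,\dots,I_K$ with midpoints $t_j$. Let $\phi_0=1$ and $\phi_m(t)=\sqrt2\cos(\pi mt)$ for $m\ge1$. For $1\le M\le K$, the linear space $\mathcal F_{K,M}$ consists of the predictors

$$\eta(t,z)=\alpha_j+\sum_{m=0}^{M-1}\phi_m(t_j)\,\gamma_m^\top z\quad(t\in I_j),\qquad \alpha_j\in\mathbb R,\ \gamma_m\in\mathbb R^d.$$

For a fixed envelope $H>0$, set $\mathcal F^H_{K,M}=\{\eta\in\mathcal F_{K,M}:\|\eta\|_\infty\le H\}$. The estimator $\widehat\eta_{K,M}$ is any measurable minimiser of $\sum_i\ell_\eta(O_i)$ over this set.

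The bounded members of $\mathcal F_{K,M}$ form a normed space of dimension $p\le K+Md$, and $\mathcal F^H_{K,M}$ is a closed ball in it. After choosing a basis, it is a *convex body* in $\mathbb R^p$, that is, a compact convex set with nonempty interior. By continuity, $\mathcal R$ attains its minimum on this set at some $\eta^*_{K,M}$.

## 4 Statistical Analysis

We first state the midpoint inequality for a general convex criterion. We then verify its hypotheses for the censored likelihood and add the approximation error. Finally, we treat selection of $(K,M)$.

### 4.1 The midpoint inequality

Below, $L$ plays the role of the scaled empirical loss and $Q$ that of the scaled risk, both centred at the population minimiser.

**Lemma 1** (Midpoint inequality)**.** *Let $\Theta\subset\mathbb R^p$ be a convex body. Let $Q:\Theta\to[0,\infty)$ be continuous and convex, with $Q(x^*)=0$ for some $x^*\in\Theta$. Let $L$ be a random continuous convex function on $\Theta$. Suppose that, for some $A>0$ and all $x,y\in\Theta$,*

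$$Q(y)\le A\left\{Q(x)+Q\Big(\frac{x+y}2\Big)\right\},\tag{1}$$

$$\mathbb E\,e^{-L(x)}\le e^{-2Q(x)},\qquad \mathbb E\,e^{L(x)}\le e^{6Q(x)}.\tag{2}$$

*Then every measurable minimiser $\widehat x$ of $L$ satisfies $\mathbb E\,e^{Q(\widehat x)/(2A)}\le8^p$.*

*Proof.* See Appendix C.1.

Condition (1) is deterministic, and condition (2) concerns one fixed point. No bound on the increments of $L$ is required.

### 4.2 Estimation, approximation, and the rectangular bound

A Taylor expansion and a second-moment bound verify both conditions for the censored likelihood. Assumptions (B1)–(B4) are listed in Appendix B.

**Lemma 2** (Pointwise likelihood bounds)**.** *Assume (B1). Let $\Theta$ be a convex set of predictors bounded by $H$, and let $\eta^*$ minimise $\mathcal R$ over $\Theta$. With $\kappa=e^{-3H}/16$, the functions*

$$Q(\eta)=\frac{\kappa n}4\{\mathcal R(\eta)-\mathcal R(\eta^*)\},\qquad L(\eta)=\kappa\sum_{i=1}^n(\ell_\eta-\ell_{\eta^*})(O_i)$$

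*satisfy (1) and (2) with $A=5e^{2H}$.*

*Proof.* See Appendix C.2.

The two lemmas control estimation. Splitting a cosine series at the grid frequency controls approximation, which gives the main result.

**Theorem 3** (Rectangular bound with explicit constants)**.** *Assume (B1)–(B4), and put*

$$c_{\rm app}=e^H(R_a^2+\sigma_Z^2R_b^2),\qquad c_{\rm est}=640\,e^{5H}.$$

*For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat\eta_{K,M})\le c_{\rm app}\big(K^{-2r}+M^{-2s}\big)+c_{\rm est}\,\frac{(K+Md)\log8+\log(1/\delta)}n.\tag{3}$$

*The same bound without the term $\log(1/\delta)$ holds for $\mathbb E\,\mathcal E(\widehat\eta_{K,M})$.*

*Proof.* See Appendix C.3.

The constants do not depend on $n,d,K,M$ or $\delta$, so this contains Theorem 3 of Anonymous (2027). The requirement there that $\{K+Md+\log(1/\delta)\}/n$ be small is not needed.

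### 4.3 Oracle scales and held-out selection

For $d\le n$, the terms of (3) balance at $K^\star=\lceil n^{1/(2r+1)}\rceil$ and $M^\star=\lceil(n/d)^{1/(2s+1)}\rceil$. Since $s\ge r$, we have $M^\star\le K^\star\le n$. Replacing the integral in Lemma 1 by a finite sum recovers the adaptive statement of Anonymous (2027, Corollary 5).

**Corollary 4** (Adaptive rate)**.** *Let $d\le n$, and let $\mathcal I\subseteq\{(K,M):1\le M\le K\le n\}$ contain $(K^\star,M^\star)$. Assume (B1)–(B3), and (B4) at that pair. Fit every model in $\mathcal I$ on $n$ observations, and let $\widehat\eta$ be the fit with least loss on $n_v\asymp n$ further independent observations. Then*

$$\mathbb E\,\mathcal E(\widehat\eta)\lesssim n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}.$$

*Proof.* See Appendix C.4.

## 5 Conclusion

The $K\times M$ prediction-error bound follows from convexity and moment estimates at a fixed predictor. The parameter count $K+Md$ enters only through the Jacobians of two contractions, one towards the empirical minimiser and one towards the population minimiser. Their ratios, $1/2$ and $1/4$, do not depend on the sample size or the design. This explains why the bound contains neither a factor $\log n$ nor a condition number.

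## A Scope and Limitations

The model, the rate, the approximant in (B4), and the Bregman form of the risk are taken from Anonymous (2027). The moment calculation in Appendix C.2 is the usual one behind Bernstein's inequality. The frequency split in Appendix C.3 is a standard approximation argument (DeVore & Lorentz, 1993). All of these steps are proved below, and no result from the references is used as an input.

We bypass the uniform deviation bound in Lemma 8 of Anonymous (2027) and do not reprove it. We also do not revisit that paper's minimax lower bound, local asymptotic expansions, or smoothing results. As there, the representation is fixed and the estimator is constrained by an envelope. Our constants are not optimised.

## B Regularity Conditions

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2[0,1]$ norm of a scalar or vector function. Let $P$ replace a function by its average on each $I_j$. It is an orthogonal projection in $L_2$.

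**(B1)** $T\perp C\mid Z$, and $T$ has conditional hazard $e^{\eta_0(t,Z)}$ on $[0,1]$, with $\|\eta_0\|_\infty\le H$.

**(B2)** $\mathbb EZ=0$ and $\mathbb E(ZZ^\top)\preceq\sigma_Z^2I_d$.

**(B3)** $\eta_0(t,z)=a_0(t)+b_0(t)^\top z$, where $a_0=\sum_{m\ge0}\beta_m\phi_m$ and $b_0=\sum_{m\ge0}\theta_m\phi_m$. For some $r\in(0,1]$ and $s\ge r$,

$$\sum_{m\ge1}(\pi m)^{2r}\beta_m^2\le R_a^2,\qquad\sum_{m\ge1}(\pi m)^{2s}|\theta_m|^2\le R_b^2.$$

**(B4)** With $b_M=\sum_{m<M}\theta_m\phi_m$, the approximant $\widetilde\eta(t,z)=(Pa_0)(t)+(Pb_M)(t)^\top z$ satisfies $\|\widetilde\eta\|_\infty\le H$.

All four are assumed in Appendix C of Anonymous (2027). They are its standing setup, its conditions 1, 3 and 4, and the feasibility clause of its condition 5. We do not use its common-support condition 2, its conditioning inequality (16), or its interiority condition 6.

## C Proofs

### C.1 Proof of Lemma 1

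*Proof.* All integrals are over $\Theta$ with respect to Lebesgue measure.

**Step 1: Compare a point with its midpoint.** For $x\in\Theta$, put $\bar x=(x+\widehat x)/2$. Convexity and minimality give $L(\bar x)\le L(x)$, while (1) gives $Q(\bar x)\ge Q(\widehat x)/A-Q(x)$. Hence

$$\frac{Q(\widehat x)}A-8Q(x)\le\{Q(\bar x)-L(\bar x)\}+\{L(x)-7Q(x)\}.$$

Since $e^{(u+v)/2}\le(e^u+e^v)/2$, it follows that

$$e^{Q(\widehat x)/(2A)}\,e^{-4Q(x)}\le\tfrac12e^{Q(\bar x)-L(\bar x)}+\tfrac12e^{L(x)-7Q(x)}.$$

**Step 2: Integrate.** The affine map $x\mapsto\bar x$ sends $\Theta$ into itself with Jacobian $2^{-p}$. Therefore

$$e^{Q(\widehat x)/(2A)}\int e^{-4Q}\le\frac{2^p}2\int e^{Q-L}+\frac12\int e^{L-7Q}.$$

The right-hand side no longer involves $\widehat x$. By (2), each of its integrands has expectation at most $e^{-Q}$, so Fubini's theorem gives

$$\mathbb E\,e^{Q(\widehat x)/(2A)}\int e^{-4Q}\le2^p\int e^{-Q}.$$

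**Step 3: Compare the two integrals.** The map $x\mapsto x'=(3x^*+x)/4$ sends $\Theta$ into itself with Jacobian $4^{-p}$. Convexity and $Q(x^*)=0$ give $4Q(x')\le Q(x)$. Thus

$$\int e^{-Q(x)}dx\le\int e^{-4Q(x')}dx\le4^p\int e^{-4Q}.$$

Substitute this into Step 2 and divide by $\int e^{-4Q}\in(0,\infty)$. □

### C.2 Proof of Lemma 2

*Proof.* For bounded measurable $f$, write $\nu(f)=\mathbb E\int_0^Yf(t,Z)\,dt$.

**Step 1: Expand the risk.** By (B1), given $Z$, an observed event at $t\in[0,1]$ has density

$$e^{\eta_0(t,Z)}\Pr(T\ge t\mid Z)\Pr(C\ge t\mid Z)=e^{\eta_0(t,Z)}\Pr(Y\ge t\mid Z).$$

Consequently,

$$\mathbb E\{\Delta f(Y,Z)\}=\nu(e^{\eta_0}f),\tag{4}$$

and $\mathcal R(\eta)=\nu(e^\eta-e^{\eta_0}\eta)$. For any predictors $\eta,\zeta$ bounded by $H$, with $h=\eta-\zeta$, we obtain

$$\mathcal R(\eta)-\mathcal R(\zeta)=\underbrace{\nu\{(e^\zeta-e^{\eta_0})h\}}_{\Lambda_\zeta(h)}+\underbrace{\nu(e^\eta-e^\zeta-e^\zeta h)}_{D_0(\eta,\zeta)}.\tag{5}$$

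Taylor's theorem for the exponential on $[-H,H]$ gives

$$\tfrac12e^{-H}\nu(h^2)\le D_0(\eta,\zeta)\le\tfrac12e^H\nu(h^2).\tag{6}$$

Write $\Lambda=\Lambda_{\eta^*}$. For $\eta\in\Theta$ and $h=\eta-\eta^*$, (5) and (6) show that $\Lambda(h)$ is the right derivative of $\epsilon\mapsto\mathcal R(\eta^*+\epsilon h)$ at zero. Minimality of $\eta^*$ therefore gives $\Lambda(h)\ge0$.

**Step 2: Verify (1).** Let $\eta,\eta_1\in\Theta$ have midpoint $\eta_2$, and put $h=\eta-\eta^*$ and $h_k=\eta_k-\eta^*$. Since $h=2h_2-h_1$, we have $\Lambda(h)\le2\Lambda(h_2)$ and $h^2\le5(h_1^2+h_2^2)$. By (5) and (6),

$$\mathcal R(\eta)-\mathcal R(\eta^*)\le2\Lambda(h_2)+\tfrac52e^H\nu(h_1^2+h_2^2)\le5e^{2H}\sum_{k=1}^2\{\mathcal R(\eta_k)-\mathcal R(\eta^*)\}.$$

**Step 3: Verify (2).** Fix $\eta\in\Theta$, put $h=\eta-\eta^*$, and let

$$g=\ell_\eta-\ell_{\eta^*}=\int_0^Y(e^\eta-e^{\eta^*})\,dt-\Delta h(Y,Z).$$

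Then $|g|\le e^H+2H$, so $\kappa|g|\le1$. Step 1 gives $\nu(h^2)\le2e^H\mathbb Eg$. Using $|e^\eta-e^{\eta^*}|\le e^H|h|$, Cauchy–Schwarz on $[0,Y]\subseteq[0,1]$, and (4), we find

$$\mathbb Eg^2\le2e^{2H}\nu(h^2)+2e^H\nu(h^2)\le8e^{3H}\mathbb Eg=\frac{\mathbb Eg}{2\kappa}.$$

Because $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\pm\kappa g}\le1+\big(\tfrac12\pm1\big)\kappa\,\mathbb Eg\le\exp\big\{\big(\tfrac12\pm1\big)\kappa\,\mathbb Eg\big\}.$$

Multiplying over the $n$ independent observations and using $n\kappa\,\mathbb Eg=4Q(\eta)$ gives (2). □

**Remark (exact decomposition).** Suppose, as in Anonymous (2027), that $\eta^*_{K,M}$ and $\eta^*_{K,K}$ are interior minimisers. The linear term in (5) then vanishes at each of them along its own model, and it always vanishes at $\eta_0$. Three applications of (5) give Theorem 2 of that paper:

$$\mathcal E(\widehat\eta_{K,M})=D_0(\widehat\eta_{K,M},\eta^*_{K,M})+D_0(\eta^*_{K,M},\eta^*_{K,K})+D_0(\eta^*_{K,K},\eta_0).$$

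### C.3 Proof of Theorem 3

*Proof.*

**Step 1: Bound the estimation error.** By Section 3, $\Theta=\mathcal F^H_{K,M}$ is a convex body of dimension at most $K+Md$. By Section 2.1, the functions $Q$ and $L$ of Lemma 2 are continuous and convex on it. Since $\kappa/(8A)=1/c_{\rm est}$, Lemma 1 gives

$$\mathbb E\exp\left[\frac n{c_{\rm est}}\big\{\mathcal E(\widehat\eta_{K,M})-\mathcal E(\eta^*_{K,M})\big\}\right]\le8^{K+Md}.\tag{7}$$

**Step 2: Bound the error of interval averaging.** Let $w=1/K$ be the interval width. A smooth function $u$ satisfies $|u-Pu|\le\int_{I_j}|u'|$ on $I_j$. Cauchy–Schwarz and summation over $j$ give $\|u-Pu\|_2\le w\|u'\|_2$.

Now let $f=\sum_mc_m\phi_m$, scalar or vector valued, satisfy $\sum_{m\ge1}(\pi m)^{2r}|c_m|^2\le R^2$. Write $f=u+v$, where $u$ contains the finitely many modes with $\pi mw\le1$. The derivatives $\phi_m'$ are orthogonal with norms $\pi m$, and $\|v-Pv\|_2\le\|v\|_2$. Hence

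$$\|f-Pf\|_2^2\le2w^2\|u'\|_2^2+2\|v\|_2^2=2\sum_{m\ge1}\min(1,\pi mw)^2|c_m|^2\le2R^2w^{2r},\tag{8}$$

where the last step uses $\min(1,x)\le x^r$. This applies to $a_0$ with $R=R_a$ and, since $s\ge r$, to $b_0$ with $R=R_b$.

**Step 3: Bound the approximation error.** By the cosine addition formula, the average of $\phi_m$ on $I_j$ is

$$\phi_m(t_j)\cdot\frac1w\int_{-w/2}^{w/2}\cos(\pi mt)\,dt.$$

The second factor does not depend on $j$. Thus $\widetilde\eta\in\mathcal F_{K,M}$, and (B4) places it in $\mathcal F^H_{K,M}$. Orthogonality of $P$, (8), and (B3) give

$$\|b_0-Pb_M\|_2^2\le\|b_0-Pb_0\|_2^2+\sum_{m\ge M}|\theta_m|^2\le2R_b^2w^{2r}+R_b^2M^{-2s}.$$

Apply (5) and (6) with $\zeta=\eta_0$, then use $Y\le1$ and (B2):

$$\mathcal E(\eta^*_{K,M})\le\mathcal E(\widetilde\eta)\le\tfrac12e^H\big\{\|a_0-Pa_0\|_2^2+\sigma_Z^2\|b_0-Pb_M\|_2^2\big\}\le c_{\rm app}\big(w^{2r}+M^{-2s}\big).\tag{9}$$

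**Step 4: Combine the bounds.** Markov's inequality applied to (7), together with (9), gives (3). Jensen's inequality in place of Markov's gives the bound in expectation. □

**Remark (unequal intervals).** For any partition into $K$ intervals of positive length, replace $\phi_m(t_j)$ in the model by the average of $\phi_m$ on $I_j$. Then $\widetilde\eta$ lies in the linear model by definition, and the rest of the proof holds with $w=\max_j|I_j|$. Under (B1)–(B4) for that partition, (3) holds with $w^{2r}$ in place of $K^{-2r}$. This is the bound in Proposition 7 of Anonymous (2027), without its width-regularity, rank, or Gram-matrix conditions.

### C.4 Proof of Corollary 4

*Proof.* Condition on the training sample. By (5) and (6), $\eta_0$ minimises $\mathcal R$ over all predictors bounded by $H$. Apply Lemma 2 to this convex set and the validation sample. Write $Q_j$ and $L_j$ for the values at the fit $\widehat\eta_j$, $j\in\mathcal I$.

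Let $k$ be the selected index and $i=(K^\star,M^\star)$. Since $L_k\le L_i$, the arithmetic–geometric mean inequality gives

$$e^{Q_k-3Q_i}\le\tfrac12\sum_{j\in\mathcal I}e^{2Q_j-L_j}+\tfrac12e^{L_i-6Q_i}.$$

By (2), the right-hand side has conditional expectation at most $|\mathcal I|\le n^2$. Applying Jensen's inequality and averaging over the training sample yields

$$\mathbb E\,\mathcal E(\widehat\eta)\le3\,\mathbb E\,\mathcal E(\widehat\eta_{K^\star,M^\star})+128\,e^{3H}\frac{\log n}{n_v}.$$

Theorem 3 bounds the first term by a multiple of the stated rate. The second is of smaller order because $2r/(2r+1)\le2/3$. □
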